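# The Obstruction to Lineality Removal for L–Matrix Normal Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cao and Ferris asked whether lineality removal for affine variational inequalities extends from copositive–plus matrices to L–matrices. We show that in general it does not, and we identify the obstruction. We work on polyhedra with nonempty interior, with a definition of L–matrix that is the usual one on cones when the free rows and the free columns are linearly independent. These rows and columns, together with the polyhedron, determine an element κ of a stable homotopy group of spheres. If κ ≠ 0, every feasible problem is solvable. If κ = 0, feasible problems without solutions occur among the L–matrices with the same free rows and columns, once further nonnegative variables are allowed. For rational data, solvability in this family is NP–complete. Every nonzero stable homotopy class occurs, up to sign. If the transpose is also an L–matrix, then κ = ±1, and a mixed linear complementarity problem reduces to an ordinary one that Lemke's algorithm processes.

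**Keywords:** *L–matrices, normal maps, lineality space, mixed complementarity problems, stable homotopy*

**AMS Subject Classification:** 90C33, 55Q45, 68Q17

## 1. Introduction

Let $C\subset\mathbb R^n$ be a polyhedral convex set, $A\in\mathbb R^{n\times n}$ and $a\in\mathbb R^n$. The affine variational inequality asks for $z\in C$ with

$$Az-a\in N_C(z):=\{w:\langle w,c-z\rangle\ge0\ \ \forall c\in C\}.\tag{AVI}$$

Our normal cones therefore point inward. The problem is equivalent to $A_C(x)=a$, where $A_C(x)=A\pi_C(x)+x-\pi_C(x)$ is the normal map [15]. We assume throughout that $\operatorname{int}C\neq\emptyset$. Otherwise one first restricts the problem to the affine hull of $C$, and our hypotheses refer to the restricted matrix.

The problem is *feasible* if $Az-a\in(\operatorname{rec}C)^*$ for some $z\in C$. Feasibility is necessary for solvability and can be tested by linear programming. On the orthant it is also sufficient for copositive–plus matrices (Lemke [12]) and for the larger class of L–matrices (Eaves [5]). Cao and Ferris [2] introduced L–matrices for (AVI), assuming that $A$ is invertible on $\operatorname{lin}C$. In [1] they removed this assumption for copositive–plus matrices and asked whether the same can be done for L–matrices. The later treatment of L–matrices by Kim, Huber and Ferris [11] retains the assumption.

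Call $z$ *trivial for* $A$ if $z\in\operatorname{lin}C$ and $Az=0$. Let $S(q)$ be the set of $z\in\operatorname{rec}C$ with $Az+q\in(\operatorname{rec}C)^*$ and $\langle z,Az+q\rangle=0$.

**Definition 1.1.** *$A$ is an* L–matrix for $C$ *if*

*(a) $S(q)\subset\operatorname{lin}C$ for every $q\in\operatorname{ri}(\operatorname{rec}C)^*$;*

*(b) for each $z\in S(0)$ that is not trivial for $A$ there is $z'$, not trivial for $A^\top$, such that $z'$ lies in every face of $\operatorname{rec}C$ containing $z$, and $-A^\top z'$ lies in every normal cone of $C$ containing $Az$.*

A matrix that is copositive–plus on $\operatorname{rec}C$ qualifies, with $z'=z$. If $C$ is a cone and neither $A$ nor $A^\top$ has a nonzero trivial vector, this is exactly [2, Definition 4.2].

In general we have made two changes, each excluding an easy counterexample. First, [2] asks only for $z'\ne0$, so one free variable with a zero row and column would make (b) vacuous. Second, [2] uses faces of $(\operatorname{rec}C)^*$ in place of normal cones. That admits $A=\begin{bmatrix}0&1\\1&0\end{bmatrix}$ on $\mathbb R_+\times[0,1]$, where the problem with $a=(\frac12,-1)$ is feasible and unsolvable although there is no lineality.

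Lineality causes a further failure. Take

$$A=\begin{bmatrix}0&1&1&0\\1&0&0&1\\-1&0&0&0\\0&0&0&1\end{bmatrix},\qquad a=\begin{bmatrix}1\\0\\1\\0\end{bmatrix},\qquad C=\mathbb R\times\mathbb R^3_+.\tag{1}$$

The first and last rows give $S(q)\subset\operatorname{lin}C$ for all $q\in C^*$. The middle rows then give $S(0)=\{0\}$, so $A$ is an L–matrix under either definition. The point $(-1,1,0,1)$ is feasible. A solution would need $z_4=0$, and then both $z_1\ge0$ and $z_1\le-1$.

We determine exactly which free rows and columns permit such a failure. Together with $C$ they define a class $\kappa$ in a stable homotopy group of spheres. Feasibility implies solvability for all L–matrix problems with these free rows and columns, and any number of added nonnegative variables, if and only if $\kappa\ne0$. Otherwise, for rational data, solvability is NP–complete (Theorem 4.2). By (1), this happens with a single free variable.

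When there are no nonzero trivial vectors, $\kappa$ is an integer, and if it is nonzero, solutions can be found by pivoting (Proposition 5.1). In general integers do not suffice, since every nonzero stable class occurs (Theorem 3.6). If $A^\top$ is also an L–matrix, then $\kappa=\pm1$ (Corollary 3.5). For mixed complementarity problems we then remove the lineality constructively (Theorem 5.2).

Several ingredients come from earlier work. Lemma 2.2 is Eaves's ray argument [5], in the geometric form associated with Doverspike [4]. Gowda and Pang [9] applied degree theory to mixed complementarity problems. Stable homotopy as a replacement for degree is familiar from Nirenberg's work on equations of positive Fredholm index [14]. On the orthant, condition (C2) below appears in the study of exponential maps by Müller, Hofbauer and Regensburger [13].

As for notation, $K^*=\{w:\langle w,y\rangle\ge0\ \forall y\in K\}$, and $\pi_C$ is the Euclidean projection onto $C$. We write $t_+$ for the componentwise positive part, $\mathbf 1$ for a vector of ones, and $M^\dagger$ for the Moore–Penrose inverse. For an index set $\alpha$, its complement is $\bar\alpha$, and $\mathbb R^\alpha$ is the space of vectors supported in $\alpha$.

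## 2. Reduction to a Pair of Subspaces

The substitution $z\to Tz$, $A\to T^\top AT$, with $T$ invertible, preserves all the notions above. We may therefore assume, as in [1], that

$$A=\begin{bmatrix}A_{\gamma\gamma}&A_{\gamma\delta}\\A_{\delta\gamma}&A_{\delta\delta}\end{bmatrix},\qquad C=\mathbb R^{|\gamma|}\times P,$$

where $P\subset\mathbb R^m$ contains no line. The *free* rows and columns are those indexed by $\gamma$. Put $K=\operatorname{rec}P$ and

$$W=\{y:A_{\gamma\delta}y\in\operatorname{im}A_{\gamma\gamma}\},\qquad W'=\{y:A_{\delta\gamma}^\top y\in\operatorname{im}A_{\gamma\gamma}^\top\},\qquad D=A_{\delta\delta}-A_{\delta\gamma}A_{\gamma\gamma}^\dagger A_{\gamma\delta}.$$

Then $W'^\perp=A_{\delta\gamma}\ker A_{\gamma\gamma}$. Transposing $A$ replaces $(W,W',D)$ by $(W',W,D^\top)$. Every triple of two subspaces and a matrix arises from some $A$ with $A_{\gamma\gamma}=0$.

If $A_{\gamma\gamma}$ is invertible, then $W=W'=\mathbb R^m$. If $A$ is copositive–plus, the skew symmetry in [1, Lemma 3.3] gives $W=W'$. The new phenomena occur when $W\ne W'$.

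Let $\Pi$ and $\Pi'$ be the orthogonal projections onto $W^\perp$ and $W'$, respectively. Define

$$f_D(y,w)=\big(\Pi y,\ \Pi'(Dy-w)\big),\qquad \Phi_D=f_D(P\times K^*).$$

The linear map $f_D$ is onto $W^\perp\times W'$. Hence the polyhedron $\Phi_D$ has nonempty interior in that space, namely $f_D(\operatorname{int}P\times\operatorname{int}K^*)$.

We identify $x\in\mathbb R^m$ with the pair $y=\pi_P(x)$, $w=y-x$. These are exactly the pairs with $y\in P$ and $w\in N_P(y)$. Thus $f_D(x)$ is a piecewise affine function of $x$. Its *cells* are the sets $F\times N_F$, where $F$ is a face of $P$ and $N_F$ is the normal cone on $\operatorname{ri}F$.

**Proposition 2.1.** *If $a_\gamma\notin\operatorname{im}A_{\gamma\gamma}+\operatorname{im}A_{\gamma\delta}$, then (AVI) is infeasible. Otherwise it is equivalent to an equation*

$$f_D(x)=\bar a,\tag{2}$$

*and it is feasible if and only if $\bar a\in\Phi_D$. Every $\bar a\in W^\perp\times W'$ arises from some $a$. Moreover, $A$ is an L–matrix for $C$ if and only if the following hold whenever $y\in K\cap W$, $w\in K^*$ and $\langle y,w\rangle=0$.*

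*(L1) If $q\in\operatorname{int}K^*$ and $w-Dy-q\in W'^\perp$, then $y=0$.*

*(L2) If $(y,w)\ne0$ and $w-Dy\in W'^\perp$, there is $(y',w')\neq0$ with $y'\in W'$ and $w'+D^\top y'\in W^\perp$, such that $y'$ lies in every face of $K$ containing $y$, and $w'$ lies in every normal cone of $P$ containing $w$.*

*Proof.* Feasibility requires $A_{\gamma\gamma}z_\gamma+A_{\gamma\delta}y=a_\gamma$, where $y=z_\delta$. This proves the first statement. Suppose the equation can be solved for $y=y^0$. Then its solutions are given by $y\in y^0+W$ and $z_\gamma\in A_{\gamma\gamma}^\dagger(a_\gamma-A_{\gamma\delta}y)+\ker A_{\gamma\gamma}$.

Put $c=a_\delta-A_{\delta\gamma}A_{\gamma\gamma}^\dagger a_\gamma$. It follows that $Az-a=(0,w)$ for some $z_\gamma$ exactly when

$$y\in y^0+W,\qquad w\in Dy-c+W'^\perp.\tag{3}$$

This says that $f_D(y,w)=\bar a:=(\Pi y^0,\Pi'c)$. Any $y^0$ and $c$ can be obtained by choosing $a_\gamma=A_{\gamma\delta}y^0$ and then $a_\delta$.

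Finally, apply the same elimination to $A$ and $A^\top$ in Definition 1.1. Trivial vectors correspond to $(y,w)=0$ and $(y',w')=0$, so (a) and (b) become (L1) and (L2). □

**Lemma 2.2.** *Under (L2), the set $\{x:f_D(x)\in Q\}$ is compact for every compact $Q\subset\operatorname{int}\Phi_D$.*

*Proof.* It suffices to treat a box $Q$. Suppose its preimage in a cell $F\times N_F$ is unbounded. That polyhedron has a nonzero recession direction in $\operatorname{rec}F\times N_F$, on which $f_D$ vanishes. Then (L2) supplies $(y',w')\in\operatorname{rec}F\times N_F$.

The vector $\ell=(-w'-D^\top y',\,y')\in W^\perp\times W'$ is nonzero, and

$$\langle\ell,f_D(y,w)\rangle=-\langle w',y\rangle-\langle y',w\rangle.$$

The right side attains its maximum over $P\times K^*$ at every point of $F\times N_F$. So the whole cell is mapped into the boundary of $\Phi_D$, a contradiction. □

Write $W\preceq W'$ if

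- **(C1)** every face of $K$ that meets $W\setminus\{0\}$ meets $W'\setminus\{0\}$;
- **(C2)** every normal cone of $P$ that meets $W'^\perp\setminus\{0\}$ meets $W^\perp\setminus\{0\}$.

This relation is reflexive and transitive.

**Lemma 2.3.** *If (L1) and (L2) hold for some $D$, then $W\preceq W'$. If $W\preceq W'$, they hold for $D=0$.*

*Proof.* Taking $y=0$ in (L2) gives (C2). For (C1), let $E$ be a face of $K$ containing a nonzero $y\in W$, and suppose $E\cap W'=\{0\}$. Since $E$ is pointed, some $v\in W'^\perp$ is negative on $E\setminus\{0\}$. After scaling $v$, so is $v+Dy$.

Choose $w\in K^*$ with $K\cap w^\perp=E$. After scaling $w$, the vector $q=w-v-Dy$ is positive on every extreme ray of $K$. Thus $q\in\operatorname{int}K^*$, contrary to (L1).

Conversely, let $W\preceq W'$ and $D=0$. If $y\ne0$, then (C1) gives a nonzero $y'\in W'$ in the smallest face containing $y$. The pair $(y',0)$ satisfies (L2). The hypothesis of (L1) would give $0=\langle y',w\rangle=\langle y',q\rangle>0$, so (L1) holds too. If $y=0$, apply (C2) to the smallest normal cone containing $w$. □

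We shall also use two consequences of the separation theorem. For $y\in P$, $w\in K^*$ and any subspace $V$,

$$\begin{aligned}y\in\operatorname{int}P+V&\iff N_P(y)\cap V^\perp=\{0\},\\ w\in\operatorname{int}K^*+V^\perp&\iff K\cap w^\perp\cap V=\{0\}.\end{aligned}\tag{4}$$

## 3. The Lineality Class

Let $U\subset\mathbb R^p$ be open, and let $g:U\to\mathbb R^q$ be continuous with compact zero set. Choose an open neighborhood $U_0$ of the zeros with compact closure in $U$, and $\varepsilon>0$ with $|g|>\varepsilon$ on the boundary of $U_0$. Collapsing the complements of $U_0$ and of the open $\varepsilon$–ball gives a map $S^p\to S^q$. Let $[g]$ be its class in

$$\pi^s_{p-q}=\varinjlim_N\pi_{p+N}(S^{q+N}).$$

This group is zero if $p<q$. If $p=q$, it is $\mathbb Z$ and $[g]$ is the Brouwer degree. *All equalities between classes are meant up to sign.* We use the following standard properties; see [10, 14] for background.

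- **(S1)** $[g]$ depends only on $g$ near its zeros, and vanishes if there are none.
- **(S2)** $[g]$ is invariant under homotopies whose zero set in $U\times[0,1]$ is compact.
- **(S3)** $[g_1\times g_2]=[g_1][g_2]$, and affine isomorphisms have class $1$. Linear isomorphisms of the target and homeomorphisms between convex domains preserve the class.
- **(S4)** If a compact convex $Q\subset U$ contains the zeros in its interior, then $[g]$ is the stable class of $g/|g|$ on the boundary of $Q$. Hence, if $[g]=0$ and $N$ is large, the restriction of $(g(y),t-\mathbf 1)$ to the boundary of $Q\times[\frac12,\frac32]^N$ extends over that set without zeros.

**Definition 3.1.** *Let $W\preceq W'$, $y_0\in\operatorname{int}P$ and $e\in\operatorname{int}K^*$. The* lineality class *is*

$$\kappa=\kappa(W,W')=[k]\in\pi^s_{\dim W-\dim W'},\qquad k(x)=\big(\Pi(y-y_0),\ \Pi'(e-w)\big).$$

Since $k=f_0-f_0(y_0,e)$, Lemmas 2.2 and 2.3 and (S2) show that $\kappa$ is defined and independent of $y_0$ and $e$. It does not involve $A_{\delta\delta}$. If there are no nonzero trivial vectors, both subspaces have codimension $\dim\ker A_{\gamma\gamma}$, so $\kappa$ is an integer.

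**Lemma 3.2.** *Let $A$ be an L–matrix for $C$, and let $t_0>0$ satisfy $t_0Dy_0+e\in\operatorname{int}K^*$. Then $\bar a_t:=(\Pi y_0,-\Pi'e/t)\in\operatorname{int}\Phi_D$ for $0<t\le t_0$. The zeros of the maps*

$$g_t(x)=\big(\Pi(y-y_0),\ \Pi'(tDy+e-w)\big),\qquad0\le t\le t_0,$$

*are uniformly bounded.*

*Proof.* The first claim follows from $\bar a_t=f_D(y_0,Dy_0+e/t)$. The zeros of $g_0=k$ are bounded. For $t>0$, put $\mu=1/t$ and $\tilde w=\mu w$. A zero in the cell $F\times N_F$ gives a point of the polyhedron

$$\{(y,\tilde w,\mu)\in F\times N_F\times[1/t_0,\infty):\ f_D(y,\tilde w)=(\Pi y_0,-\mu\Pi'e)\}.$$

By Lemma 2.2, every nonzero recession direction of this polyhedron has positive $\mu$–component. By (L1), its $y$–component is then zero. Writing the polyhedron as a polytope plus a finitely generated cone, we see that $y$ and $\tilde w/\mu=w$ are bounded on it. □

**Theorem 3.3.** *If $A$ is an L–matrix for $C$ and $\kappa\ne0$, then (AVI) is solvable whenever it is feasible.*

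*Proof.* Scale $e$ so that $t_0=1$ is allowed in Lemma 3.2. Then $[f_D-\bar a_1]=[g_1]=[g_0]=\kappa$. By Lemma 2.2 and convexity, $[f_D-\bar a]=\kappa$ for every $\bar a\in\operatorname{int}\Phi_D$. So the range of $x\mapsto f_D(x)$ contains $\operatorname{int}\Phi_D$. The range is a finite union of polyhedra, hence closed, and therefore contains $\Phi_D$. □

The next result lets us compute $\kappa$.

**Proposition 3.4.** *We have $\kappa(W,W)=1$. If $W_1\preceq W_2\preceq W_3$, then*

$$\kappa(W_1,W_3)=\kappa(W_1,W_2)\,\kappa(W_2,W_3).$$

*Proof.* Let $W'=W$, so that $\Pi+\Pi'=I$. For two points $x,\bar x$, put $\Delta y=y-\bar y$, $\Delta w=w-\bar w$ and

$$J_\tau(x,\bar x)=\Pi(\Delta y-\tau\Delta w)+\Pi'(\tau\Delta y-\Delta w).$$

Then $J_1=x-\bar x$. If $J_\tau=0$, then $\langle\Delta y,\Delta w\rangle=\tau(|\Pi\Delta w|^2+|\Pi'\Delta y|^2)$. Inward normals satisfy $\langle\Delta y,\Delta w\rangle\le0$. Hence

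$$J_\tau(x,\bar x)=0,\ \ \tau>0\quad\Longrightarrow\quad x=\bar x.\tag{5}$$

The function $\langle e,\cdot\rangle$ attains its minimum on $P\cap(y_0+W)$, and the optimality conditions give a zero $\bar x$ of $k$. Then $k=J_0(\cdot,\bar x)$, so (5) and (S2) give $\kappa(W,W)=1$.

Now let $\Pi_i$ and $\Pi_i'$ project onto $W_i^\perp$ and $W_i$. For $0\le t\le1$, consider the map of $(x_1,x_2)$ with components

$$\Pi_1(y_1-y_0),\quad\Pi_2'\big(w_1-tw_2-(1-t)e\big),\quad\Pi_2\big(y_2-ty_1-(1-t)y_0\big),\quad\Pi_3'(w_2-e).$$

At $t=0$ its class is $\kappa(W_1,W_2)\kappa(W_2,W_3)$. We show that its zeros are uniformly bounded.

At a zero, $y_1\in\operatorname{int}P+W_1$. By (4) and (C2), $y_1\in\operatorname{int}P+W_2$. Convexity gives $y_2\in\operatorname{int}P+W_2$, and (C2) gives $y_2\in\operatorname{int}P+W_3$. So $N_P(y_2)\cap W_3^\perp=\{0\}$ and $N_P(y_1)\cap W_2^\perp=\{0\}$. There are finitely many normal cones, so the fourth equation bounds $w_2$, and the second then bounds $w_1$.

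In the same way, starting from $w_2\in\operatorname{int}K^*+W_3^\perp$ and using (C1), we find that $K\cap w_i^\perp\cap W_i=\{0\}$ for $i=1,2$. The point $y_i$ lies in the face of $P$ exposed by $w_i$, whose recession cone is $K\cap w_i^\perp$. So the first equation bounds $y_1$, and the third then bounds $y_2$.

At $t=1$ the two middle components form $J_0(x_2,x_1)$ for the subspace $W_2$. By (5), we can deform them to $x_2-x_1$ without creating zeros. A linear homotopy then replaces $w_2$ by $w_1$ in the last component. The resulting map has class $\kappa(W_1,W_3)$ by (S3). □

**Corollary 3.5.** *If $W\preceq W'\preceq W$, then $\dim W=\dim W'$ and $\kappa=\pm1$. In particular, if $A$ and $A^\top$ are both L–matrices for $C$, every feasible (AVI) is solvable.*

*Proof.* We have $\kappa(W,W')\kappa(W',W)=1$. The factors lie in $\pi^s_j$ and $\pi^s_{-j}$ for some $j$. So $j=0$, and they are invertible integers. Now apply Lemma 2.3 to $A$ and $A^\top$, and use Theorem 3.3. □

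Without the condition on the transpose, any nonzero value is possible.

**Theorem 3.6.** *Every nonzero element of every group $\pi^s_j$ is, up to sign, the lineality class of an L–matrix for a cone $\mathbb R^{|\gamma|}\times\mathbb R^m_+$.*

*Proof.* Represent the element by a map $S^{r-2}\to S^{s-2}$, with $r-s=j$ and $s\ge3$. Iterated barycentric subdivisions of the boundary of a simplex are boundary complexes of polytopes [7]. By simplicial approximation we may thus take a simplicial map $\psi:\partial X\to\partial\Delta$. Here $X\subset\mathbb R^{r-1}$ is a simplicial polytope with vertices $v_1,\dots,v_m$, and $\Delta$ is the convex hull of the unit coordinate vectors of $\mathbb R^s$. Since $\psi$ is not null–homotopic, it is onto.

Let $B$ have columns $\psi(v_i)$ and let $H$ have columns $(v_i,1)$. Their ranks are $s$ and $r$. Take $P=\mathbb R^m_+$, $W=\ker B$ and $W'=\ker H$.

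Condition (C1) is vacuous. For (C2), the zero coordinates of a nonzero nonnegative vector in $\operatorname{im}H^\top$ index a proper, possibly empty, face of $X$. The image of that face omits a vertex of $\Delta$. The corresponding row of $B$ is nonzero, nonnegative and zero on those coordinates. So $W\preceq W'$, and $D=0$ gives an L–matrix by Lemma 2.3.

Choose $e>0$ so that the active constraints at each point of $\{\xi:H^\top\xi\le e\}$ are linearly independent. For $p\in HP$, the program $\min\{\langle e,y\rangle:Hy=p,\ y\ge0\}$ then has a unique solution $y(p)$. It is continuous and positively homogeneous in $p$. The map $\Psi(v)=By(v,1)$ takes $X$ into $\Delta$. It extends $\psi$, because the proper faces of $X$ are simplices.

Let $b$ be the barycenter of $\Delta$, and choose $y_0>0$ with $By_0=b$. By (S3), $\kappa$ is the class of

$$(p,x)\mapsto\big(By-b,\ Hy-p,\ \Pi'(e-w)\big).$$

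At a zero, $p\in\operatorname{int}HP$ by (4) and (C2), so we restrict $p$ to this set. Where the last two components vanish, $y=y(p)$. A linear homotopy therefore replaces the first component by $By(p)-b$, whose zeros form a compact subset of $\operatorname{int}HP$.

Next move $p$ in the second component linearly to the constant $Hy_0$. The zeros stay compact by Lemma 2.2, applied to $(W',W',0)$. Hence $\kappa=[By(p)-b]\,\kappa(W',W')=[By(p)-b]$.

Finally write $p=t(v,1)$. Then $By(p)-b=t(\Psi(v)-b)+(t-1)b$. This deforms, with fixed zeros, to the product of $\Psi-b$ and $t-1$. By (S4), its class is that of $\psi$. □

For instance, the Hopf map yields L–matrices for which Theorem 3.3 rests on a class of order two.

## 4. The Case of a Vanishing Class

Let $A$ be an L–matrix for $C$. Let $\mathcal F(A,C)$ consist of all problems (AVI) on the sets $C\times\mathbb R^N_+$, $N\ge0$, whose matrix is an L–matrix and has the free rows and columns of $A$, padded with zeros. The other entries and the right side are unrestricted.

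For such a problem, the data of Section 2 become $\hat P=P\times\mathbb R^N_+$, $\hat W=W\times\mathbb R^N$ and $\hat W'=W'\times\mathbb R^N$. Near its zeros, the map $k$ is multiplied by a translation of $\mathbb R^N$. So $\kappa$ is constant on $\mathcal F(A,C)$.

Put $Y=P\cap(y_0+W)$ and $\hat e=(e,\mathbf 1)$. Call $v\in Y\times\mathbb R^N_+$ *stationary* for a map $h:\mathbb R^{m+N}\to\mathbb R^{m+N}$ if $h(v)\in N_{\hat P}(v)+\hat W'^\perp$.

**Lemma 4.1.** *If $\kappa=0$, then for some $N$ there is a continuous piecewise affine $h$ that equals $\hat e$ outside a compact set and has no stationary point. If $e$ is rational, $h$ can be taken rational.*

*Proof.* We first move the zeros of $k$ off the boundary of $P$. Write $P=\{y:s_i(y)\ge0\ \forall i\}$, with finitely many functions $s_i(y)=\langle n_i,y\rangle-\beta_i$ and $n_i\ne0$. For any set of indices, either these $s_i$ vanish together somewhere on $Y$, or their maximum is bounded away from zero on $Y$. Hoffman's error bound therefore gives $\varepsilon>0$ with the following property. Each $y\in Y$ is within distance one of a point $\bar y\in Y$ such that $s_i(\bar y)=0$ whenever $s_i(y)\le\varepsilon$.

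Put $n(y)=\sum_i(\varepsilon-s_i(y))_+n_i$ and, for $\lambda\ge0$,

$$k_\lambda(x)=\big(\Pi(y-y_0),\ \Pi'(e-\lambda n(y)-w)\big).$$

If $(y,w)$ is a zero of $k_\lambda$, then $(\bar y,w+\lambda n(y))$ is a zero of $k$. Hence $y$ lies in a compact set $Z$, and $w+\lambda n(y)$ is bounded, both independently of $\lambda$. In particular $[k_\lambda]=\kappa$. If also $y$ is on the boundary of $P$, then

$$\langle w+\lambda n(y),\,y_0-\bar y\rangle\ge\lambda\varepsilon\min_is_i(y_0).$$

Fix $\lambda$ so large that this is impossible. All zeros of $k_\lambda$ now lie in $\operatorname{int}P$, where $y=x$ and $w=0$.

Define $g:\operatorname{ri}Y\to W'$ by $g(y)=\Pi'(e-\lambda n(y))$. On $\operatorname{ri}Y+W^\perp$, the maps

$$x\mapsto\big(\Pi(x-y_0),\ \Pi'(e-\lambda n(x-\tau\Pi(x-y_0)))\big),\qquad0\le\tau\le1,$$

all have the same zeros as $k_\lambda$. For $\tau=0$ the map agrees with $k_\lambda$ near them. For $\tau=1$ it is the product of an identity and $g$. Thus $[g]=\kappa=0$.

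Choose a compact convex $Q\subset\operatorname{ri}Y$ containing the zeros of $g$ in its interior relative to $Y$, and take $N$ from (S4). Let $\chi:\mathbb R^{m+N}\to[0,1]$ be continuous, compactly supported, and equal to one on $(Z\cup Q)\times[0,2]^N$. Set

$$h(y,t)=\hat e-\chi(y,t)\big(\lambda n(y),\ (2\cdot\mathbf 1-t)_+\big).$$

A stationary point has $y\in Z$ and $t\in[0,2]^N$. So $\chi=1$ there, which forces $t=\mathbf 1$ and $g(y)=0$.

The set $Q\times[\frac12,\frac32]^N$ lies in $\operatorname{int}\hat P$, and on it the $\hat W'$–component of $h$ is $(g(y),t-\mathbf 1)$. By (S4), we can change this component inside the set so that it has no zero. This removes all stationary points. Extend the modified $h-\hat e$ from $Y\times\mathbb R^N_+$ to a compactly supported continuous map on $\mathbb R^{m+N}$.

The set $\{(v,p):v\in Y\times\mathbb R^N_+,\ p\in N_{\hat P}(v)+\hat W'^\perp\}$ is closed. So a sufficiently small uniform change of $h$ on a fixed compact set creates no stationary point. We may therefore replace $h-\hat e$ by a rational piecewise affine approximation on a fine grid. □

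We can now prove the main result.

**Theorem 4.2.** *Let $A$ be an L–matrix for $C$, with lineality class $\kappa$.*

*(i) If $\kappa\ne0$, every feasible problem in $\mathcal F(A,C)$ is solvable. Thus solvability is decided by linear programming.*

*(ii) If $\kappa=0$, then $\mathcal F(A,C)$ contains a feasible problem without a solution. If $A$ and $C$ are rational, deciding solvability of the rational problems in $\mathcal F(A,C)$ is NP–complete, even when they are known to be feasible.*

*Proof.* Part (i) follows from Theorem 3.3. In (ii), membership in NP follows by guessing the active constraints and solving a linear program. For hardness we reduce from satisfiability.

*Construction.* Fix $h$ from Lemma 4.1 and a point $v_0\in Y\times\mathbb R^N_+$. For rational data, take $y_0$, $e$, $h$ and $v_0$ rational. Given a formula in conjunctive normal form with $\nu$ variables, represent its literals by $\xi_i$ and $1-\xi_i$, and put

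$$\theta(\xi)=\Big(2\min_{\text{clauses}}\ \max_{\text{literals }l\text{ of the clause}}l(\xi)-1\Big)_+.$$

Then $\theta=1$ at a satisfying assignment. If the formula is unsatisfiable, rounding shows that $\theta\equiv0$.

Let $\zeta=(v,\xi)\in\hat P\times\mathbb R^\nu_+$ and $\bar e=(\hat e,\mathbf 1)$. Each coordinate of $h$ is a difference of maxima of affine functions, and $\max(b,c)=b+(c-b)_+$. We can therefore write

$$\big(h(v)-\theta(\xi)h(v_0),\ 0\big)=H(\zeta,u),\qquad u_j=\big(\ell_j(\zeta,u_1,\dots,u_{j-1})\big)_+,\tag{6}$$

with affine maps $H$ and $\ell_j$ of polynomial total size. Choose $R\ge\langle\hat e,v_0\rangle+\nu$ so that $h(v)=\hat e$ whenever $v\in\hat P$ and $\langle\hat e,v\rangle>R$.

Our problem is (3) in the variables $\zeta$, $u\ge0$ and $u_0\ge0$. Its constraint is $y\in y_0+W$, and the affine map playing the role of $Dy-c$ has the components

$$\begin{array}{ll}H(\zeta,u)+\rho\sigma\bar e&\text{for }\zeta,\\ u_j-\ell_j(\zeta,u_1,\dots,u_{j-1})&\text{for }u_j,\\ \sigma:=u_0+\langle\bar e,\zeta\rangle-R&\text{for }u_0.\end{array}\tag{7}$$

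The constant $\rho>0$ is chosen next. Any such map is realized by a suitable nonfree block and right side.

*The matrix is an L–matrix.* Consider the complementarity system of (L1) for the linear part of (7), allowing any $q$ in the closed dual cone. Induction on $j$ gives $|u|\le c_1|\zeta|$, with $c_1$ independent of $q$ and $\rho$. If $\zeta=0$, then $u=0$ and $u_0=0$.

Suppose $\zeta\ne0$. The smallest face of the recession cone containing $\zeta$ then contains a nonzero $\zeta'\in\hat W'\times\mathbb R^\nu$. Indeed, (C1) supplies one if $y\neq0$, and otherwise we take $\zeta'=\zeta$. Complementarity makes $\zeta'$ orthogonal to the $\zeta$–block of $w$. But (7) shows that their inner product is at least

$$\rho\langle\bar e,\zeta\rangle\langle\bar e,\zeta'\rangle-c_2|\zeta||\zeta'|,$$

with $c_2$ independent of $q$ and $\rho$. On the recession cone, $\langle\bar e,\cdot\rangle\ge c_3|\cdot|$ for a fixed $c_3>0$. So $\rho>c_2/c_3^2$ gives a contradiction. The numbers $c_1$, $c_2$ and $\rho$ can be computed in polynomial time.

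Thus all the constrained variables vanish. This proves (L1), and it reduces (L2) to (C2). The problem belongs to $\mathcal F(A,C)$.

*Feasibility.* Take $\zeta=(v_0,0)$, take $u$ from (6), and let $u_0$ be large.

*Solvability.* The conditions for $u$ and $u_0$ say exactly that (6) holds and $\sigma=(\langle\bar e,\zeta\rangle-R)_+$. If $\xi$ is a satisfying assignment, then $\zeta=(v_0,\xi)$ has $\sigma=0$ and $H=0$. This gives a solution.

Now suppose the formula is unsatisfiable, so that $\theta\equiv0$, and suppose there is a solution. If $\sigma=0$, then $v$ is stationary for $h$. If $\sigma>0$, the $\xi$–components of (7) are positive, so $\xi=0$ and $\langle\hat e,v\rangle>R$. The $v$–component of (7) is then $(1+\rho\sigma)h(v)$, and again $v$ is stationary. Both cases contradict Lemma 4.1.

This completes the reduction. For real data, the same construction with an unsatisfiable formula gives a feasible problem without a solution. □

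The matrix in (1) has $\kappa=0$ by Theorem 3.3, and neither it nor its transpose has a nonzero trivial vector. Solvability is therefore NP–complete for mixed linear complementarity problems with one free variable and an L–matrix in the original sense of [2].

## 5. Pivotal Methods and Lineality Removal

In this section $A$ is an L–matrix for $C$ and $\dim W=\dim W'$, so $\kappa$ is an integer. Call $(y_0,e)$ *regular* if each zero of $k$ is interior to a cell on which $k$ is nonsingular. Almost every pair is regular. We call these cells the *starting cells*. The signs of their determinants add up to $\kappa$.

For $P=\mathbb R^m_+$ the starting cells are explicit. Write $W=\ker B$ and $W'^\perp=\operatorname{im}G$, where $B$ and $G^\top$ are $r\times m$ of rank $r$. The starting cells correspond to the sets $\alpha$ of size $r$ for which $B_{\cdot\alpha}$ and $G_{\alpha\cdot}$ are invertible and

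$$B_{\cdot\alpha}^{-1}By_0>0,\qquad e_{\bar\alpha}-G_{\bar\alpha\cdot}G_{\alpha\cdot}^{-1}e_\alpha>0.$$

Up to a common factor, the determinants of $k$ are those of $(\xi,x)\mapsto(By,G\xi-w)$. Hence

$$\kappa=\sum_\alpha\operatorname{sgn}(\det B_{\cdot\alpha}\det G_{\alpha\cdot}),$$

a sum of at most $\binom mr$ terms.

**Proposition 5.1.** *Let $(y_0,e)$ be regular and let $t>0$ be sufficiently small. Then $f_D(x)=\bar a_t$ has one solution in the interior of each starting cell and no others. Let $\bar a\in\Phi_D$. For almost every $\bar a'$ near $\bar a_t$, at least $|\kappa|$ of the pivoting paths*

$$f_D(x)=\bar a+\tau(\bar a'-\bar a),\qquad0<\tau\le1,\tag{8}$$

*that begin at $\tau=1$ in the starting cells end at a solution of (2).*

*Proof.* By Lemma 3.2, the zeros of $g_t$ accumulate only at zeros of $k$ as $t\to0$. On each cell, $g_t$ is affine and tends to $k$. So for small $t$ it has one nonsingular interior zero in each starting cell and no others. The substitution $w\to w/t$ preserves cells, which gives the first claim. That claim persists for $\bar a'$ near $\bar a_t$, by Lemma 2.2.

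Apply Sard's theorem to $(f_D(x)-\bar a)/\tau$ on the cells and their faces. For almost every $\bar a'$, the set (8) is a polygonal one–manifold with finitely many pieces. The two ends of any path returning to $\tau=1$ have opposite signs [6]. The signs at $\tau=1$ add up to $\kappa$, so at least $|\kappa|$ paths do not return.

For $\tau>0$, the right side of (8) lies in $\operatorname{int}\Phi_D$. Lemma 2.2 therefore excludes an unbounded piece, since $\tau$ would be constant on it. Each remaining path ends at a finite point with $\tau=0$. □

Under the hypothesis of Corollary 3.5, one starting cell is enough on the orthant. This gives the counterpart of the reduction in [1].

**Theorem 5.2.** *Let $C=\mathbb R^{|\gamma|}\times\mathbb R^m_+$, let $A$ be an L–matrix for $C$, and suppose $W'\preceq W$, as holds when $A^\top$ is also an L–matrix. One can find by linear programming a set $\alpha$ such that solving (2) for $(y_\alpha,w_{\bar\alpha})$ gives an ordinary linear complementarity problem of order $m$. There is a covering vector $d>0$, independent of $a$, with which Lemke's lexicographic algorithm solves this problem or proves (AVI) infeasible.*

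*Proof.* A nonnegative vector in a subspace is a sum of nonnegative vectors of minimal support in that subspace. So (C1), used in both directions, shows that the nonnegative vectors of $W$ and $W'$ have the same family of supports. By (C2), the same is true of $W^\perp$ and $W'^\perp$.

The largest members $S$ and $T$ of these two families partition $\{1,\dots,m\}$, by Tucker's theorem of the alternative. Choose maximal chains

$$\emptyset=S_0\subsetneq\dots\subsetneq S_p=S,\qquad\emptyset=T_0\subsetneq\dots\subsetneq T_q=T$$

in the two families. Each step downward is found by forcing one coordinate to zero, computing the largest remaining support by linear programming, and keeping a maximal outcome.

Choose nonnegative $s_j\in W$ and $s_j'\in W'$ with support $S_j$. Choose nonnegative $t_j\in W^\perp$ and $t_j'\in W'^\perp$ with support $T_j$. The $S_j$ describe a maximal chain of faces of $W\cap\mathbb R^m_+$, so the $s_j$ form a basis of $W\cap\mathbb R^S$. The other three families are bases of the corresponding spaces.

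Pick $\sigma_j\in S_j\setminus S_{j-1}$ and $\tau_j\in T_j\setminus T_{j-1}$, and set

$$\alpha=(S\setminus\{\sigma_1,\dots,\sigma_p\})\cup\{\tau_1,\dots,\tau_q\}.$$

Let $y\in W\cap\mathbb R^\alpha$. The equations $\langle t_j,y\rangle=0$ successively give $y_{\tau_j}=0$, so $y$ is a combination of the $s_j$. The coordinates $\sigma_p,\dots,\sigma_1$ then show that $y=0$. The same argument gives $W^\perp\cap\mathbb R^{\bar\alpha}=\{0\}$, and both statements hold for $W'$. Hence

$$\mathbb R^m=W\oplus\mathbb R^\alpha=W'^\perp\oplus\mathbb R^{\bar\alpha}.\tag{9}$$

It follows that $f_D$ and $f_0$ are nonsingular on $\mathbb R^\alpha\times\mathbb R^{\bar\alpha}$. Solving for $(y_\alpha,w_{\bar\alpha})$ turns (2) into a linear complementarity problem in $(w_\alpha,y_{\bar\alpha})$.

For small $\varepsilon>0$, define $\bar y\in\mathbb R^\alpha$ to be $1$ on $\alpha\cap S$ and $\varepsilon^{q+1-j}$ at $\tau_j$. Define $\bar w\in\mathbb R^{\bar\alpha}$ to be $1$ on $\bar\alpha\cap T$ and $\varepsilon^{p+1-j}$ at $\sigma_j$. We claim that $(\bar y,\bar w)$ is the only nonnegative complementary pair $(y,w)$ with $y-\bar y\in W$ and $w-\bar w\in W'^\perp$.

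Since $\langle t_j,y\rangle=\langle t_j,\bar y\rangle$, the norm of $y_{T_j}$ has exact order $\varepsilon^{q+1-j}$. Thus $y_T=O(\varepsilon)$, and $y$ has a positive coordinate in each $T_j\setminus T_{j-1}$. Likewise $w_S=O(\varepsilon)$, and $w$ has a positive coordinate in each $S_j\setminus S_{j-1}$. In particular,

$$y=\bar y+\sum_j\lambda_js_j+O(\varepsilon)$$

for some numbers $\lambda_j$. The inequality $y_{\sigma_p}\ge0$ gives $\lambda_p\ge-O(\varepsilon)$. By complementarity, $y$ has a zero coordinate in $S_p\setminus S_{p-1}$, which gives $\lambda_p\le O(\varepsilon)$. Continuing downward yields $y=\bar y+O(\varepsilon)$. Symmetrically, $w=\bar w+O(\varepsilon)$.

Therefore $w$ vanishes on $\alpha\cap S$ and $y$ vanishes on $\bar\alpha\cap T$. The positive coordinates found above must be $w_{\sigma_j}$ and $y_{\tau_j}$. So $y\in\mathbb R^\alpha$ and $w\in\mathbb R^{\bar\alpha}$, and (9) proves the claim.

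The pair $(\bar y,\bar w)$ is interior to a nonsingular cell. Hence $f_0(\bar y,\bar w)$ lies in $\operatorname{int}\Phi_0$, and equals $f_0(y_0,e)$ for some $y_0,e>0$. By the claim, this pair is regular and has a single starting cell. Proposition 5.1 shows that, for small $t$, the equation $f_D(x)=\bar a_t$ has a unique solution, interior to that cell. Let $d>0$ be its vector $(y_\alpha,w_{\bar\alpha})$.

With this covering vector, Lemke's algorithm follows $f_D(x)=\bar a+\lambda\bar a_t$. We finish as in Garcia's treatment of the class $L(d)$ [8]. If the algorithm finds no solution, it ends on a ray with $\lambda>0$ along which $(w_\alpha,y_{\bar\alpha})$ is not constant [3, Section 4.4].

If $\lambda$ increased along this ray, its direction would give a second solution of $f_D(x)=\bar a_t$. So $\lambda$ is constant, and Lemma 2.2 gives $\bar a+\lambda\bar a_t\notin\operatorname{int}\Phi_D$. But $\Phi_D$ is a convex cone with $\bar a_t$ in its interior. Hence $\bar a\notin\Phi_D$, and (AVI) is infeasible. □

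## 6. Conclusions

The question raised in [1] has a negative answer in general. For L–matrices as in Definition 1.1, the lineality class decides whether feasibility implies solvability throughout the family $\mathcal F(A,C)$. The copositive–plus and invertible cases both have $W=W'$, and hence $\kappa=\pm1$. The negative half of Theorem 4.2 concerns the family, so an individual matrix with $\kappa=0$ may still have all its feasible problems solvable.

Two algorithmic questions remain. We have constructed a single starting cell only for mixed complementarity problems, and it is natural to ask for one on every polyhedron when $W\preceq W'\preceq W$. When $\dim W>\dim W'$ and $\kappa\ne0$, feasible problems have solutions, but we know no path following method that is guaranteed to find them.
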